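\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\defn}{\textit}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\tO}{\widetilde{\mathrm{O}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ii}{\mathrm{i}}

\title{Approximately counting non-negative integer matrices\\
with few distinct row and column sums in polylogarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Closed-form estimates of the number $\Omega$ of non-negative integer matrices with given row and column sums are fast but can be far from the truth, while the algorithms known to be accurate for all margins take time polynomial in the dimensions of the matrix. We show that speed and accuracy can be combined. If the margins have total $N$ and take $k$ distinct values, supplied with their multiplicities, then a randomized algorithm finds $\log\Omega$ to within an additive error $\epsilon$ in time polynomial in $k$, $\log N$, and $1/\epsilon$. Nothing is assumed about the shape, the density, or the relative sizes of the margins. For arbitrary margins we deduce a weaker guarantee, a fractional error $\epsilon$ in $\log\Omega$, in time linear in the number of rows and columns plus a polynomial in $\log N$ and $1/\epsilon$. The method reduces a large matrix to a log-concave integral of small dimension, and uses a recent approximation scheme for small matrices. The polynomials have large degree, so the results are theoretical.
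\end{abstract}

\section{Introduction}
Let $\Omega(\br,\bc)$ be the number of $m\times n$ non-negative integer matrices, or \defn{contingency tables}, with row sums $\br$, column sums $\bc$, and total $N$. This number normalizes the uniform null model for such tables~\cite{DE}, and its logarithm enters the reduced mutual information of two classifications~\cite{NCY}. Computing it exactly is \#P-hard~\cite{DKM}. Existing approximations are of two kinds, those that are fast and those that are reliable.

The fast ones are closed formulas, such as those of Good~\cite{Good} and Diaconis and Efron~\cite{DE} and the ``effective columns'' estimate of Jerdee, Kirkley, and Newman~\cite{JKN}, which is our starting point. They can be evaluated in time $\Ord(m+n)$. Indeed they see only the histogram of the margins, so they need just $\Ord(k)$ operations when the margins take $k$ distinct values. They carry no general guarantee, however. Asymptotic formulas have been proved for sparse tables~\cite{GM}, for dense tables with constant margins~\cite{CM}, and for dense tables whose typical entries are all comparable~\cite{BH}, but elsewhere Good's estimate can be wrong by a factor exponential in $mn$~\cite{Bar09}. Two distinct row sums and two distinct column sums are already enough to produce a phase transition, beyond which a few cells become enormously larger than the rest~\cite{Bar10,DLP}.

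Among the reliable methods, the maximum-entropy bounds of Barvinok~\cite{Bar09} and Br\"and\'en, Leake, and Pak~\cite{BLP} hold for all margins but leave an uncertainty $\Ord((m+n)\log N)$ in $\log\Omega$. The exact algorithm of Miller and Harrison~\cite{MH} benefits from repeated margins, but its running-time bound is exponential in the largest column sum. A fully polynomial randomized approximation scheme for arbitrary margins was obtained in 2026~\cite{OAI}; see also~\cite{CL} for weighted tables. Its running time is polynomial in $m$ and $n$.

In this paper we show that the cost of a reliable estimate, like that of a closed formula, is governed by the number of distinct margins and depends only polylogarithmically on the size of the table. When $k$ is small this is an exponential improvement over~\cite{OAI} in the dependence on $m$ and $n$. It also gives a linear-time estimate whose fractional error in $\log\Omega$, the measure of quality used in~\cite{JKN}, is arbitrarily small for all margins. We do not consider 0-1 matrices.

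\section{Summary of results}
We assume that all margins are positive. A \defn{type} is the set of all rows, or of all columns, that have a given sum. It is specified by that sum and its multiplicity, both written in binary.

\begin{theorem}\label{thm:main}
Let the margins be given as a list of $k$ types, and let $0<\epsilon<1$.
\begin{itemize}
\item[(a)] A randomized algorithm running in time polynomial in $k$, $\log N$, and $1/\epsilon$ returns, with probability at least $3/4$, a number within $\epsilon$ of $\log\Omega(\br,\bc)$.
\item[(b)] A deterministic algorithm running in time polynomial in $k$ and $\log N$ returns a number within $(k\log 2N)^C$ of $\log\Omega(\br,\bc)$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:linear}
For arbitrary margins with $m,n\ge2$, and $0<\epsilon<1$, a randomized algorithm returns with probability at least $3/4$ a number within $\epsilon\log\Omega(\br,\bc)$ of $\log\Omega(\br,\bc)$. It uses $\Ord(m+n)$ operations on integers of $\Ord(\log N)$ bits, plus time polynomial in $\log N$ and $1/\epsilon$.
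\end{theorem}

The types cut the table into \defn{blocks}. However uneven the whole table may be, the margins of each block are nearly constant, and in Section~\ref{sec:block} we count such blocks with a variance-matching formula of the effective-columns kind. In Section~\ref{sec:totals} we locate the block totals by maximizing a concave function. In Section~\ref{sec:estimate} we sum out the types of high multiplicity and the blocks of small total. What remains, including any giant cells, is the log-concave integral~\eqref{eq:final}. Theorem~\ref{thm:linear} is proved in Section~\ref{sec:linear}.

Several ideas are borrowed. The block count analyzes the weights of a sequential importance sampler~\cite{CDHL}, in the spirit of~\cite{BKS}, and fixes an unknown factor by normalization, as in~\cite{LW}. The concave function is a Bethe-type refinement of the maximum-entropy function of~\cite{Bar09,BH}. Treating large entries as continuous and small ones separately goes back to~\cite{DKM,CD}.

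\section{Preliminaries}
\subsection{Notation}
A row type $I$ has multiplicity $m_I$, sum $r_I$, and \defn{mass} $N_I=m_Ir_I$, and a column type $J$ has multiplicity $n_J$. Everything said about row types applies equally to column types. The block $e=IJ$ has $|e|=m_In_J$ cells and total $T_e$. We put
\begin{equation}
b_n(x)=\binom{x+n-1}{n-1},\qquad g_n(x)=(x+n)\log(x+n)-x\log x-n\log n,\qquad w_n(x)=x+\frac{x^2}{n}.
\end{equation}
Then $g_n''=-1/w_n$ and $\log b_n(x)=g_n(x)+\Ord(\log(x+n+1))$, and for real $x\ge1$
\begin{equation}\label{eq:bder}
(\log b_n)'=g_n'+\Ord(1/x),\qquad (\log b_n)''=-\bigl[1+\Ord(1/n+1/x)\bigr]/w_n .
\end{equation}

Let $\ell$ be the least integer exceeding $k$, $\log N$, $1/\epsilon$, and a large absolute constant. The letter $C$ denotes absolute constants, and $\tO(x)$ is a quantity of size at most $\ell^Cx$. We call an event \defn{typical} if it has probability $1-\Ord(\ell^{-2})$ for a uniformly random table. We use thresholds
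\begin{equation}
\lambda=\ell^7\ll L\ll R\ll M\ll\Lambda\ll\Lambda'\ll H,
\end{equation}
each a fixed power of its predecessor, large enough for the finitely many inequalities in which it occurs. The exponents in $\tO$ do not depend on the choice of $L,\ldots,H$.

\subsection{Log-concave distributions}
An integer-valued log-concave variable $Y$ with mean $\mu$ and variance $\sigma^2$ has the following standard properties (see~\cite{BMM} for background).
\begin{itemize}
\item[(F1)] $\E|Y-\mu|^j\le C^jj!\,\sigma^2(1+\sigma)^{j-2}$ for $j\ge2$, so Bernstein's inequality applies to independent sums.
\item[(F2)] Every atom is at most $C/(1+\sigma)$. If $\mu$ is an integer then $\PP(Y=\mu)\ge C^{-1}/(1+\sigma)$.
\item[(F3)] $|\E e^{\ii\tau Y}|\le\exp[-\min(1,\sigma^2\tau^2)/C]$ for $|\tau|\le\pi$.
\item[(F4)] If $Y\ge0$ it is dominated in convex order by a geometric variable of mean $\mu$. Hence $\sigma^2\le\mu+\mu^2$, $\PP(Y\ge1)\ge\mu/(1+\mu)$, and $\PP(Y\le\delta\mu)\le C\delta$ when $\delta\mu\ge1$.
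\end{itemize}
We also use Efron's theorem~\cite{Efron}: independent log-concave variables conditioned on their sum are jointly stochastically increasing in that sum.

From~\cite[Sections 4 and 5]{BLP} we take the following facts about denormalized Lorentzian polynomials. The class contains the complete homogeneous symmetric polynomials and is closed under products and identification of variables. Coefficients are log-concave when one exponent is raised and another lowered. A member $P$ of degree at most $N$ in at most $k$ variables satisfies
\begin{equation}\label{eq:cap}
[y^\alpha]P\ge(eN+e)^{-k}\inf_{y>0}P(y)/y^\alpha .
\end{equation}
The log-concavity, applied to the generating polynomial for tables with one cell deleted, shows that each entry of a uniform table has a log-concave distribution.

\subsection{A single row}
Given at most $k$ multiplicities $n_J$, weights $y_J>0$, and an integer $r\le N$, let
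\begin{equation}
h_r(y)=\sum_{\sum u_J=r}\ \prod_J b_{n_J}(u_J)\,y_J^{u_J}.
\end{equation}
Let $U=U^{(r)}$ be the random vector whose probabilities are proportional to the terms of this sum. Its coordinates are log-concave. Write $\mu$ and $\Sigma$ for its mean and covariance, $W_J=w_{n_J}(\mu_J)$, and $x_r=h_{r-1}/h_r$. The next lemma is proved in Appendix~\ref{app:row}.

\begin{lemma}\label{lem:row} Let $r\ge1$.
\begin{itemize}
\item[(a)] $\Sigma_{JJ}\le3W_J$, and for every vector $\eta$
\begin{equation}\label{eq:precision}
\sup_\theta\,[2\theta\cdot\eta-\var(\theta\cdot U)]\ge\frac1{12k}\sum_J\frac{\eta_J^2}{W_J}+\frac35\sum_{n_J\ge10}\frac{\eta_J^2}{W_J}.
\end{equation}
\item[(b)] Let $0$ be an index with $W_0\ge\max_JW_J/16$. If $\tau_0=0$ and all $|\tau_J|\le\pi$, then
\[
|\E e^{\ii\tau\cdot U}|\le\exp\Bigl[-\ell^{-C}\min\Bigl(1,\sum_JW_J\tau_J^2\Bigr)\Bigr].
\]
In particular $\Sigma\succeq\ell^{-C}\operatorname{diag}(W)$ once the index $0$ is deleted.
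\item[(c)] $x_r$ is non-decreasing and $x_r/r$ is non-increasing in $r$. For $0\le d\le r$ there is a coupling with $U^{(r-d)}\le U^{(r)}$ and $\|U_J^{(r)}-U_J^{(r-d)}\|_2=\tO(d\,r^{-1/4}\sqrt{W_J})$.
\item[(d)] If $y$ is scaled so that $x_r=1$, then $1\le y_J(n_J+\mu_J)/\mu_J\le1+1/\max(1,\mu_J)$.
\end{itemize}
\end{lemma}

\section{An estimate for a single block}\label{sec:block}
In this section $m\ge n$ denote the dimensions of one block, transposed if necessary. Its margins are $u_i$ and $v_j$ and its total is $T=mnz$. We put $\omega=z(1+z)$ and $\nu=mz/(1+z)$.

\subsection{Typical blocks}
We call the margins \defn{regular} if for all $i,j$
\begin{equation}\label{eq:regular}
|u_i-nz|\le\lambda(1+\sqrt{n\omega}),\qquad |v_j-mz|\le\lambda(1+\sqrt{m\omega}).
\end{equation}
Let $u_i^t$ be the sum of the first $t$ entries of row $i$ and $\bar u^t$ its average over $i$. A block is \defn{tame} if its margins are regular and, when $\min(m,T)\ge L$ and $\nu\ge L^{1/10}$, it also satisfies
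\begin{equation}\label{eq:tame}
|u_i^t-\bar u^t|\le\lambda^2(1+\sqrt{t\omega})\qquad\text{for all $i$ and }\lambda^4\le t\le n .
\end{equation}

\begin{lemma}\label{lem:tame}
Typically every block of the table satisfies \eqref{eq:regular} and \eqref{eq:tame} with the factors $\lambda$ and $\lambda^2$ replaced by $C\ell^6$. In particular every block is typically tame.
\end{lemma}

\begin{proof}
The entries of a block are log-concave with a common mean $\zeta$, so all are at most $C\ell(1+\zeta)$ except with probability $e^{-\ell}$. If $\zeta\ge\ell^4$, then by (F4) and Markov's inequality half of them exceed $\zeta/\ell^4$, except with probability $\Ord(\ell^{-4})$. So typically, in every block, all entries are at most $C\ell^5(1+z)$.

Take two rows $i,i'$ of the same type and condition on the sums $s_j=x_{ij}+x_{i'j}$ across the whole table. The $x_{ij}$ are then independent uniform variables on $\{0,\ldots,s_j\}$, conditioned on their sum taking its central value. That event has probability at least $1/(N+1)$. Hoeffding's inequality and a union bound show that typically, for all blocks and all $i,i',t$,
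\[
(u_i^t-u_{i'}^t)^2\le C\ell\sum_{j\le t}s_j^2\le K(u_i^t+u_{i'}^t),\qquad K=C\ell^6(1+z).
\]
Averaging over $i'$ gives $|u_i^t-\bar u^t|\le K+\sqrt{2K\bar u^t}$. The case $t=n$ and its analog for columns give the first claim. The column bound gives $\bar u^t\le tz+C\ell^6(1+\sqrt{t\omega})$, since $t\le m$, and the second claim follows.
\end{proof}

\subsection{The estimate}
Define the \defn{dispersions} of the two margins and a correction term by
\begin{equation}
A=\frac{\sum_i(u_i-nz)^2}{mn\omega},\quad B=\frac{\sum_j(v_j-mz)^2}{mn\omega},\quad
\Gamma_n(A,B)=-\frac{n-1}2\log\frac{n+A}{n+1}+\frac{nB}2\,\frac{A-1}{n+A}.
\end{equation}
For regular margins $A$ and $B$ are $\tO(1)$. (When $n\omega<1$ use $\sum u_i^2\le3\lambda T$, and similarly for $B$.) Hence $\Gamma_n$ and its first derivatives are also $\tO(1)$.

\begin{proposition}\label{prop:block}
If $u,v$ are regular and $\min(m,T)\ge L$, the number of tame blocks with these margins is
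\begin{equation}\label{eq:block}
\frac{\prod_ib_n(u_i)\prod_jb_m(v_j)}{b_{mn}(T)}\,\exp\bigl[\Gamma_n(A,B)+\Ord(\ell^{-4})\bigr].
\end{equation}
\end{proposition}

The first factor is Good's estimate. Fixing the row sums multiplies the variance of a column sum by about $(n+A)/(n+1)$, and $e^{\Gamma_n}$ is the corresponding ratio of Gaussian densities. This is the same variance that the effective-columns estimate~\cite{JKN} is designed to match. For $A=B=0$ the correction agrees with that of Canfield and McKay~\cite{CM}.

\begin{proof}
\textit{Sparse blocks.} Greenhill and McKay~\cite[Corollary 1.5]{GM} show that if $s=\max u\cdot\max v=\mathrm{o}(T^{2/3})$ and $(1+A)(1+B)=\Ord(T^{1/3})$, then $\Omega(u,v)$ is Good's estimate times $\exp[\frac12(1-A)(1-B)+\Ord(sT^{-2/3})]$. If $\nu<L^{1/10}$ we have $mz\le2L^{1/10}$, so $s=\tO(L^{1/5})$ and $n\ge L^{9/10}/2$. Every block with these margins is tame, and $\Gamma_n=\frac12(1-A)(1-B)+\tO(1/n)$, so \eqref{eq:block} holds. From now on $\nu\ge L^{1/10}$, and we write $\sigma^2=m\omega=(1+z)^2\nu$.

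\smallskip\textit{Sequential sampling.} Generate the columns in the order $t=n,\ldots,2$. Given the remaining row sums $u_i^t$, let $Y_i$ be the last part of a uniform composition of $u_i^t$ into $t$ non-negative parts, independently for each $i$. Put $P_t=\PP(\sum Y_i=v_t)$ and draw column $t$ from the law of $Y$ conditioned on this event. If $Q$ is the law of the resulting block, the number we want is exactly
\begin{equation}\label{eq:sis}
\prod_ib_n(u_i)\cdot\E_Q\Bigl[\mathbf 1_{\rm tame}\prod_{t=2}^nP_t\Bigr].
\end{equation}
Write $d_i=u_i^t-\bar u^t$, $S_t=\sum d_i^2$, and $z_t=\bar u^t/t$. By regularity $z_t=z[1+\tO(\nu^{-1/2})]$ and $\delta_t=v_t-mz_t=\tO(\sigma)$. We stop the process if \eqref{eq:tame} fails. Until then $d_i=\tO(1+\sqrt{t\omega})$, which holds also for $t<\lambda^4$ because the row sums only decrease. Therefore $u_i^t/t=\tO(1+z)$ and $S_t=\tO(t\sigma^2)$.

\smallskip\textit{One step.} The moment generating function of $Y_i$ is $\varphi_u(\theta)=\E[1+(e^\theta-1)\beta]^u$ with $u=u_i^t$, where $\beta$ has the Beta$(1,t-1)$ distribution. Let $\rho=\ell^{-C}/(1+z)$. Since $t\beta$ has an exponential tail, for complex $|\theta|\le\rho$ and real $0\le u\le\max u_i^t$ we have $|\varphi_u-1|\le\frac12$ and
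\begin{equation}\label{eq:phider}
\partial_u^{\,j}\log\varphi_u=\Ord\bigl((\rho/t)^j\bigr),\qquad j=1,2.
\end{equation}
So on this disk $K=\sum_i\log\varphi_{u_i^t}$ is $\Ord(\nu)$, and it differs by $\tO(\nu/t)$ from $\bar K=m\log\varphi_{\bar u^t}$. Write $K=mz_t\theta+\frac12V_t\theta^2+K_3(\theta)$, and similarly for $\bar K$. Here
\begin{equation}\label{eq:V}
V_t=\frac{t-1}{t+1}\Bigl[mz_t(1+z_t)+\frac{S_t}{t^2}\Bigr]\ge\frac{\sigma^2}4,
\end{equation}
and $\bar V_t$ is the same expression without $S_t$. For $|\theta|=\tO(1/\sigma)$, Cauchy's estimates show that $K_3$ and $\bar K_3'/\sigma$ are $\tO(\nu^{-1/2})$ and that $K_3-\bar K_3=\tO(\nu^{-1/2}/t)$.

Now apply Fourier inversion along $\theta=\delta_t/V_t+\ii\tau$. The tilted $Y_i$ are log-concave, with variances $\tO((1+z)^2)$ that sum to at least $V_t/2$. By (F3) the integrand decays at least as $\exp[-\ell^{-C}\min(\nu,\sigma^2\tau^2)]$. Up to a relative error $e^{-\ell^2}$ we may therefore restrict to $\tau=\tO(1/\sigma)$, and
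\[
P_t=\frac{e^{-\delta_t^2/2V_t}}{\sqrt{2\pi V_t}}\ \E\Bigl[\mathbf 1_{|G|\le\ell^C}\exp K_3\bigl(\delta_t/V_t+\ii G/\sqrt{V_t}\bigr)\Bigr]
\]
with $G$ standard normal. Replacing $K_3,V_t$ by $\bar K_3,\bar V_t$ inside the expectation, and using $V_t/\bar V_t=1+\tO(1/t)$, gives
\begin{equation}\label{eq:step}
P_t=\psi_t\,\frac{e^{-\delta_t^2/2V_t}}{\sqrt{2\pi V_t}}\,\bigl[1+\tO(\nu^{-1/2}/t)\bigr],
\end{equation}
where $\psi_t=1+\tO(\nu^{-1/2})$ depends only on $v$.

The same integral gives two further facts. First, with the factor for row $i$ omitted, it shows that the conditional law of $Y_i$ is at most twice its tilted law, which has mean $\Ord(u_i^t/t)$. Second, conditioning changes the mean of $\sum a_iY_i$ by $\tO(\nu^{-1/2})\sup_{|\theta|\le\rho/2}|\sum a_i\partial_\theta\log\varphi_{u_i^t}|$, apart from the negligible truncation error. When $\sum a_i=0$, \eqref{eq:phider} bounds this supremum by $C\sum|a_id_i|/t$. With $Z_i=Y_i-u_i^t/t$, the expectations given the past therefore satisfy
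\begin{equation}\label{eq:bias}
\E_Q(Z_i-\delta_t/m)=\tO\bigl(\nu^{-1/2}(1+\sqrt{t\omega})/t\bigr),\qquad \E_Q\sum_id_iZ_i=\tO(\nu^{-1/2}\sigma^2).
\end{equation}

\smallskip\textit{The sampled block is tame.} In step $t$ the quantity $d_i/t$ changes by $-(Z_i-\delta_t/m)/(t-1)$. Put $a_t=(1+\sqrt{t\omega})/t$, so that initially $|d_i|/n\le\lambda a_n$. While \eqref{eq:tame} holds and $t\ge\lambda^4$, we have $u_i^t/t\le2z+\lambda^2a_t\le C(1+z)$. So $Y_i$ has an exponential tail on the scale $C(1+z)\le Cta_t$ and second moment at most $C\lambda^2ta_t^2$. Down to time $t$ the accumulated variance of $d_i/t$ is thus $\Ord(\lambda^2a_t^2)$, and by \eqref{eq:bias} the accumulated drift is at most $a_t$. Freedman's inequality, with increments truncated at $C\ell^2$ times their scale, gives $|d_i|/t\le C\ell^4\lambda a_t<\lambda^2a_t$ for all $i$ and all $t\ge\lambda^4$, except with probability $e^{-\ell}$. Hence $Q({\rm tame})\ge1-e^{-\ell}$.

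\smallskip\textit{The variance is nearly conserved.} Let $\mathcal V_t=\frac t{t+1}(\sigma^2+S_t/t^2)$. The new deviations after step $t$ are $\frac{t-1}td_i-Z_i+\delta_t/m$, and expanding their squares gives
\[
\mathcal V_{t-1}-\mathcal V_t=-\frac2{t^2}\sum_id_iZ_i+\frac1{t(t-1)}\Bigl[\sum_iZ_i^2-\frac{\delta_t^2}m-\frac{t-1}t\mathcal V_t\Bigr].
\]
Fix any constant $C'$. Before conditioning, the $Z_i$ are independent and centered, with $\sum\E Z_i^2=V_t$ and exponential tails on the scale $\tO(1+z)$. Conditioning multiplies probabilities by at most $1/P_t=e^{\tO(1)}$. By truncation and Bernstein's inequality, except with probability $\exp(-\ell^{C'})$, at every step the bracket is $\tO(\sigma^2\nu^{-1/2})$ and $\sum d_iZ_i=\tO(\sigma^2\sqrt{t/\nu})$. Azuma's inequality and \eqref{eq:bias} then give, with a similar exceptional probability,
\begin{equation}\label{eq:conserved}
\mathcal V_t=\mathcal V_n+\tO(\sigma^2\nu^{-1/2}/t)\quad\text{for all $t$},\qquad \mathcal V_n=\sigma^2(1+\gamma),\qquad\gamma=\frac{A-1}{n+1}.
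\end{equation}

By \eqref{eq:V}, $V_t=\frac{t-1}t(\mathcal V_t+\varepsilon_t\sigma^2)$, where $\varepsilon_t=\tO(\nu^{-1/2})$ depends only on $v$. Substitute in \eqref{eq:step} and take logarithms. The mixed terms in $\gamma$ and $\varepsilon_t$ are $\tO(\nu^{-1/2}/n)$ per step, and $\sum_t\frac t{t-1}\delta_t^2=\sum_j(v_j-mz)^2=nB\sigma^2$. Hence
\[
\prod_tP_t=F(v)\exp\bigl[\Gamma_n(A,B)+\tO(\nu^{-1/2})\bigr]
\]
for some function $F$ of $v$ alone. On tame paths where \eqref{eq:conserved} fails, the product is still at most $F(v)e^{\tO(1)}$, because $V_t/\bar V_t=1+\tO(1/t)$. For large $C'$ these paths are negligible, so \eqref{eq:sis} equals $\prod_ib_n(u_i)\,F(v)\exp[\Gamma_n+\Ord(\ell^{-4})]$.

\smallskip\textit{Normalization.} Sum this over all regular $u$. Among the $\prod_jb_m(v_j)$ blocks with column sums $v$ the columns are independent, so by (F1) and (F4) all but a fraction $e^{-\ell}$ are tame. On the other side, $\prod_ib_n(u_i)/b_{mn}(T)$ is the law of independent negative binomial variables of mean $nz$ and variance $n\omega$, conditioned on an event of probability at least $1/(CN)$. Under this law $u$ is regular except with probability $e^{-\ell}$, and $A=1+\tO(\nu^{-1/2})$ except with probability $\exp(-\ell^{C'})$. Since $\Gamma_n(1,B)=0$ and $\Gamma_n=\tO(1)$, we find $F(v)=[1+\Ord(\ell^{-4})]\prod_jb_m(v_j)/b_{mn}(T)$.
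\end{proof}

\section{A maximum-entropy estimate for the block totals}\label{sec:totals}
The matrix $T=(T_e)$ of block totals lies in the polytope of non-negative matrices whose margins are the masses of the types. Call a type \defn{frequent} if its multiplicity is at least $L$, and let $\chi_e\in\{0,1,2\}$ be the number of frequent sides of the block $e$. Define
\begin{equation}
\Phi(T)=\sum_{I\ \rm frequent}\ \inf_{y>0}\Bigl[m_I\log h_{r_I}(y)-\sum_JT_{IJ}\log y_J\Bigr]+\sum_e(1-\chi_e)\,g_{|e|}(T_e),
\end{equation}
where the first sum runs over both row and column types. For $T>0$ the infimum is attained at the weights $y^I$ for which $U$ has mean $\mu_J=T_{IJ}/m_I$, so that $m_IW_J=w_{|e|}(T_e)$. We scale $y^I$ as in Lemma~\ref{lem:row}(d).

By Legendre duality, the second derivative of the term for $I$ in a direction $\eta$ with $\sum_J\eta_{IJ}=0$ is $-1/m_I$ times the left side of \eqref{eq:precision}. A block with $\chi_e=2$ receives the coefficient $\frac35$ twice, which outweighs its convex term $-g_{|e|}$. Therefore
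\begin{equation}\label{eq:concave}
\Phi(T)-\frac1{12k}\sum_eg_{|e|}(T_e)\quad\text{is concave on the polytope.}
\end{equation}
Along the polytope the gradient of $\Phi$ is $(-\log p_e)$, where
\begin{equation}\label{eq:p}
q_e=\frac{T_e}{T_e+|e|},\qquad p_e=q_e\prod_{I\ \text{a frequent side of }e}\frac{y_e^I}{q_e},\qquad 1\le\frac{y_e^I}{q_e}\le1+\min\Bigl(1,\frac{m_I}{T_e}\Bigr).
\end{equation}
In particular $q_e\le p_e\le4q_e$. The gradient diverges at the boundary, so $\Phi$ has a unique maximizer $T^*$, and $T^*>0$. From now on $y^I$, $p_e$, and $q_e$ are evaluated at $T^*$, and $\sigma_e^2=w_{|e|}(T_e^*)$. Stationarity says that $\log p_{IJ}$ is a function of $I$ plus a function of $J$. Consequently
\begin{equation}\label{eq:rankone}
q_{IJ}\,q_{I'J'}\le16\,q_{IJ'}\,q_{I'J},
\end{equation}
and $\prod_ep_e^{T_e}$ is constant on the polytope.

\begin{proposition}\label{prop:totals}
We have $\log\Omega(\br,\bc)=\Phi(T^*)+\Ord(k^2L^3)$, and typically
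\begin{equation}\label{eq:local}
|T_e-T_e^*|\le R(1+\sigma_e)\quad\text{for all $e$.}
\end{equation}
\end{proposition}

\begin{proof}
Let $\Omega^\circ(T)$ count the tables with totals $T$ in which every block is tame. For any regular margins, the number of tame blocks is Good's estimate to within a factor $e^{L^3}$. This follows from Proposition~\ref{prop:block} when that applies. Otherwise the block has fewer than $L$ units or fewer than $L^2$ cells, tameness is the same as regularity, and the claim is trivial. Thus, to within a factor $e^{k^2L^3}$,
\[
\Omega^\circ(T)\quad\text{equals}\quad\prod_{{\rm types}\ I}Z_I^\circ\Big/\prod_eb_{|e|}(T_e),\qquad Z_I^\circ=\sum_u\prod_{i\in I}\prod_Jb_{n_J}(u_{iJ}).
\]
Here the sum is over arrays with $\sum_Ju_{iJ}=r_I$ and $\sum_iu_{iJ}=T_{IJ}$ that are regular in each block.

If $I$ is not frequent, then $Z_I^\circ\le\prod_Jb_{|e|}(T_e)$. By integrality of flows there is an array whose entries are roundings of $T_{IJ}/m_I$. It is regular, and by log-concavity of $b_n$ it alone contributes at least $(N+1)^{-kL}$ times this upper bound.

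If $I$ is frequent, the sum over all arrays is $h_{r_I}(y)^{m_I}\prod_Jy_J^{-T_{IJ}}$ times the probability that $m_I$ independent copies of $U$ add up to $(T_{IJ})_J$. At the minimizing $y$ this probability is at least $(eN+e)^{-k}$, by \eqref{eq:cap}. By (F1) and Lemma~\ref{lem:row}(a), irregular arrays have probability at most $CNke^{-\lambda/C}$, which is much smaller. So $\log\Omega^\circ(T)=\Phi(T)+\Ord(k^2L^3)$ for every integer point $T$ of the polytope.

There are at most $(N+1)^{k^2}$ such points. Rounding $T^*$ to one of them changes $\Phi$ by $\Ord(k^2\ell)$, since the gradient of $\Phi$ is within $\Ord(1)$ of that of $\sum g_{|e|}$. With Lemma~\ref{lem:tame} this proves the first claim. Finally, $w_{|e|}\le C(1+\sigma_e)^2$ within distance $1+\sigma_e$ of $T_e^*$. So if \eqref{eq:local} fails, \eqref{eq:concave} gives $\Phi(T)\le\Phi(T^*)-R/(Ck)$, and all such $T$ together contribute negligibly.
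\end{proof}

Appendix~\ref{app:numerics} shows that $\Phi(T^*)$ can be computed in time polynomial in $\ell$. Taking $\epsilon$ constant proves Theorem~\ref{thm:main}(b).

\section{An estimate of arbitrary accuracy}\label{sec:estimate}
The scheme of~\cite{OAI} approximates $\Omega$ to within a factor $1\pm\epsilon$, for any margins, in randomized time polynomial in $m$, $n$, $\log N$, and $1/\epsilon$. This proves Theorem~\ref{thm:main}(a) when the table has at most $H$ rows and at most $H$ columns, and it is our only use of~\cite{OAI}. We assume from now on that the table has more than $H$ rows or more than $H$ columns.

\subsection{Separating the small blocks}
We classify the types and blocks as follows.
\begin{center}
\begin{tabular}{ll}
\defn{light} type & mass less than $\Lambda'$\\
\defn{heavy} type & mass at least $\Lambda'$\\
\defn{very heavy} type & mass at least $\sqrt H$\\
\defn{bulk} type & heavy, with multiplicity at least $M$\\
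\defn{thick} block & both sides heavy, and $T_e^*\ge\Lambda$\\
\defn{thin} block & any other block
\end{tabular}
\end{center}
There are very heavy types among both the rows and the columns. Put $\bar N_I=\min(N_I,\sqrt H)$. A filling of the thin blocks is \defn{admissible} if
\begin{itemize}
\item[(i)] each light row or column has the correct sum and meets only very heavy types;
\item[(ii)] each thin block with two heavy sides has total at most $\Lambda^2$;
\item[(iii)] in each heavy type with $r_I\le N_I^{1/4}$, no row (or column) holds more than one unit of the filling.
\end{itemize}

\begin{lemma}\label{lem:thin}
\textup{(a)} In a filling satisfying \textup{(i)} and \textup{(ii)}, and also in $T^*$, the thin blocks of a heavy type $I$ have total at most $\bar N_I^{1/100}$.
\textup{(b)} The thin part of a uniform table is typically admissible.
\textup{(c)} Each heavy type $I$ is joined to each very heavy type by a path of thick blocks with $T_e^*\ge\bar N_I^{1/4}$.
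\end{lemma}

\begin{proof}
(a) Multiply \eqref{eq:rankone} by $m_In_Jm_{I'}n_{J'}$ and sum over $I',J'$. Since all margins are at least $1$, we have $\sum_e|e|q_e\ge H/2$. Hence $m_In_Jq_{IJ}\le32N_IN_J/H$. It follows that
\begin{equation}\label{eq:lightblock}
T_{IJ}^*\le1\quad\text{if one side is light and the other is not very heavy.}
\end{equation}
So the total in question is at most $k\Lambda'$ if $I$ is very heavy and at most $k\Lambda^2$ otherwise.

(b) A \defn{switch} subtracts the same amount from two cells and adds it to the other two corners of their rectangle. If the block $IJ$ is not empty, we can switch one of its units with a unit from any of at least $H-N_I-N_J$ non-zero cells outside the rows $I$ and columns $J$. Each table arises in at most $N_IN_J$ ways. So a block as in \eqref{eq:lightblock} is empty except with probability $2\Lambda'/\sqrt H$, which gives (i). Condition (ii) follows from \eqref{eq:local}. If a row of type $I$ violates (iii), switch one of its thin units with a unit of any of the at least $m_I/2$ rows of that type that have no thin unit. Each table arises in at most $N_I^{1/50}r_I$ ways, so given (i) and (ii) a violation has probability at most $N_I^{-1/3}$.

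(c) Take two types of mass at least $\mu\ge\Lambda'$. In every table each has a block of total at least $\mu/k$. So for some fixed pair of blocks, this and \eqref{eq:local} hold together with probability at least $1/(2k^2)$. By \eqref{eq:local} both blocks have $T_e^*\ge\mu^{1/4}$.

If the two blocks share no type, call them $IJ'$ and $I'J$, and suppose that $T^*_{IJ},T^*_{I'J'}<\mu^{1/4}$. In the tables under consideration $T_{IJ},T_{I'J'}\le s=4R\mu^{1/4}$. Each such table admits at least $\mu/k$ switches between a cell of $IJ'$ and a cell of $I'J$, counting all possible amounts. Each result arises in at most $(s+1)^3$ ways, with $s+1$ choices for each receiving cell and for the amount. Hence $\mu/(2k^3)\le(s+1)^3$, which is false.

The two types are therefore joined by a path of blocks with $T_e^*\ge\mu^{1/4}$. For two very heavy types this path is thick. In general a light type on the path has two very heavy neighbors, by \eqref{eq:lightblock}, and we bypass it with a path between them.
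\end{proof}

We give a filling the weight $\prod_{e\ \rm thin}p_e^{T_e}$. The fillings satisfying (i) and (ii) have total weight
\begin{equation}
\Theta=\prod_{I\ \rm light}h_{r_I}\bigl((p_{IJ})_{J\ \text{very heavy}}\bigr)^{m_I}\prod_{\substack{e\ \rm thin\\ \text{both sides heavy}}}\ \sum_{t=0}^{\Lambda^2}b_{|e|}(t)\,p_e^t .
\end{equation}
Moving a unit to an empty row, as in the proof of (b), shows that those violating (iii) carry a fraction $\Ord(\ell^{-2})$ of it.

\subsection{Summing over a bulk type}
Fix an admissible filling and a bulk type $I$, and abbreviate $m=m_I$, $r=r_I$, $y=y^I$. Suppose the filling puts $d_i$ units in row $i$. In this subsection $J$ runs over the thick blocks of $I$ only, and $h_r$, $U$, $\Sigma$, $W$ refer to the weights $y$ restricted to these blocks. Let $0$ be the index with the largest $W_J$. Let $\mathcal N_I(T)$ be the Gaussian density of the coordinates $(T_{IJ})_{J\ne0}$ with mean $(T^*_{IJ})$ and covariance $m\Sigma$, equal to $1$ if there are no such coordinates. Put
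\begin{equation}
\widehat Z_I(T)=h_r(y)^m\,\mathcal N_I(T)\prod_Jy_J^{-T_{IJ}},\qquad A^I_{IJ}=\Sigma_{JJ}/W_J\le3 .
\end{equation}

\begin{lemma}\label{lem:llt}
Let the integers $T_{IJ}$ satisfy $|T_{IJ}-T^*_{IJ}|\le2R\sigma_{IJ}$ and sum to $N_I-\sum d_i$. The sum of $\prod_{i,J}b_{n_J}(u_{iJ})$ over arrays with $\sum_Ju_{iJ}=r-d_i$ and $\sum_iu_{iJ}=T_{IJ}$ is $[1+\Ord(\ell^{-4})]\widehat Z_I(T)$. Irregular arrays carry a fraction at most $e^{-\ell}$ of it. Arrays whose dispersion in some block differs from $A^I_{IJ}$ by more than $1/L$ carry a fraction at most $e^{-R}$.
\end{lemma}

\begin{proof}
The sum equals $\prod_ih_{r-d_i}\prod_Jy_J^{-T_{IJ}}\,\PP(\sum U_i=T)$, with independent $U_i$ distributed as $U^{(r-d_i)}$. Let $D=N_I^{1/100}$. By admissibility $\sum d_i\le D$, and either $r>N_I^{1/4}$, or all $d_i\le1$ and $D\le m/2$.

Under the law with the unrestricted weights $y^I$, a row puts a random number $d$ of units in thin blocks, with $\E d\le D/m$, and its remaining part is distributed as $U^{(r-d)}$. Our scaling of $y^I$ says that $\E x_{r-d}=1$, where $x_0=0$. Since $x_r(1-d/r)\le x_{r-d}\le x_r$ by Lemma~\ref{lem:row}(c), we get $x_r=1+\Ord(D/N_I)$, and then $\prod_ih_{r-d_i}=h_r^m[1+\Ord(N_I^{-1/5})]$ in both cases.

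Apply the coupling of Lemma~\ref{lem:row}(c) to this $d$ and to each $d_i$. With coordinate $J$ measured in units of $\sqrt{mW_J}$, the mean and covariance of $\sum U_i$ differ from $(T^*_{IJ})$ and $m\Sigma$ by $\tO(Dm^{-1/2}r^{-1/4})\le N_I^{-1/5}$. In particular $mW_J=\sigma_{IJ}^2[1+\Ord(N_I^{-1/5})]$. Moreover each $\E U_{iJ}$ is within $1+\sqrt{W_J}$ of $\mu_J$, and for at least half of the rows all these means are within one percent of $\mu_J$.

Use Fourier inversion along $\theta+\ii\tau$, where $\theta_0=\tau_0=0$ and $\theta=(m\Sigma)^{-1}(T-T^*)$. By Lemma~\ref{lem:row}(b), $\theta_J=\tO(R/\sigma_{IJ})$. Since $\sigma_{IJ}/T^*_{IJ}\le2/\sqrt M$, the tilt changes each mean by a negligible fraction of both $\mu_J$ and $\sqrt{W_J}$. The tilted rows again have laws of the form in Lemma~\ref{lem:row}, so the integrand decays at least as $\exp[-\ell^{-C}\min(m,\sum\sigma_{IJ}^2\tau_J^2)]$. We may thus restrict to $\tau_J=\tO(1/\sigma_{IJ})$. There (F1) bounds the cubic remainder of the cumulant generating function by
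\[
\ell^Cm\sum_J|\theta_J+\ii\tau_J|^3\,W_J(1+\sqrt{W_J})=\tO(R^3/\sqrt M).
\]
The quadratic part integrates to $\mathcal N_I(T)$, which proves the first claim.

Under the tilted law the event $\sum U_i=T$ has probability at least $N^{-Ck}$, while by (F1) irregularity has probability at most $CNke^{-\lambda/C}$. This proves the second claim. Under the untilted law the event has probability $\exp[-\tO(R^2)]$. By truncation and Bernstein's inequality, $\sum_i(U_{iJ}-T_{IJ}/m)^2=m\Sigma_{JJ}+\Ord(R^C\sigma_{IJ}^2/\sqrt M)$ except with probability $e^{-R^3}$. This proves the third.
\end{proof}

\subsection{The remaining integral}
Form a bipartite graph with one vertex for each bulk type and one for each individual row or column of the other heavy types. Join two vertices by an edge $f$ when their common cells lie in a thick block. There are at most $k^2M^2$ edges, and by Lemma~\ref{lem:thin}(c) the graph is connected. An edge is a whole block, a single cell, or \defn{mixed}, meaning that exactly one of its ends is a bulk type.

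Let $|f|$ be the number of cells of $f$ and $\xi_f$ their total. For $f$ in the block $e$, let $\bar\xi_e=T_e|f|/|e|$ be the average of the $\xi_f$, and put $\xi_f^*=T_e^*|f|/|e|$ and $s_f^2=w_{|f|}(\xi_f^*)$. Note that $\sqrt{T_e^*}/M\le s_f\le2\xi_f^*$. Let $\mathcal D$ be the convex set defined by
\begin{equation}
\begin{aligned}
|T_e-T_e^*|&\le2R\sigma_e&&\text{for thick blocks with a bulk side,}\\
|\xi_f-\bar\xi_e|&\le\lambda s_f/2&&\text{for mixed edges,}\\
0\le\xi_f&\le M^3\xi_f^*&&\text{for single cells.}
\end{aligned}
\end{equation}
In the norm $\max_f|\xi_f-\xi_f^*|/s_f$ it lies between the balls of radii $1/M$ and $M^C$. We write $a\mathcal D$ for its dilation by $a$ about $\xi^*$.

For a thick block $e$ with a bulk side, let $\Gamma_e$ be the correction $\Gamma_n(A,B)$ of that block, evaluated as follows. The dispersion on a bulk side $I$ is replaced by the constant $A^I_e$, and the dispersion on any other side by $\sum_f(\xi_f-\bar\xi_e)^2/\sigma_e^2$. Define
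\begin{equation}
\Psi(\xi)=\sum_{I\ \rm bulk}\log\widehat Z_I(T)+\sum_{\substack{e\ \text{thick, with}\\ \text{a bulk side}}}\bigl[\Gamma_e-\log b_{|e|}(T_e)\bigr]+\sum_{f\ \rm mixed}\log b_{|f|}(\xi_f)+\sum_{e\ \rm thick}T_e\log p_e .
\end{equation}
Finally, let $\mathcal E$ be the affine space of vectors with the same sum as $\xi^*$ at every vertex. We give it Lebesgue measure in the coordinates outside a spanning tree.

\begin{lemma}\label{lem:psi}
On $2\mathcal D$ we have $|\partial\Psi/\partial\xi_f|\le M^C/s_f$. On $\mathcal E\cap\mathcal D$ the function $\Psi$ is concave.
\end{lemma}

\begin{proof}
The terms $\log\mathcal N_I$ and $\Gamma_e$ have derivatives $\tO(R/s_f)$. By \eqref{eq:bder}, each $\log b$ term has derivative $-\log q_e+\Ord(R/s_f)$. After inserting \eqref{eq:p}, all that is left is $\log(y^I_e/q_e)$ for each side that is frequent but not bulk, together with $\log q_e$ when $f$ is a single cell. Each of these has size at most $M^2/T_e^*\le2M^2/s_f$.

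Now take a direction $\eta$ in $\mathcal E$, with block totals $\eta_e$. On $\mathcal D$ the second derivatives of $\log b_{|e|}$ and $\log b_{|f|}$ are $-1/\sigma_e^2$ and $-1/s_f^2$, up to relative errors $\Ord(R/\sqrt M)$. We collect the contributions to $-\partial_\eta^2\Psi$, bounding the Gaussian terms by \eqref{eq:precision} and ignoring these errors for the moment. A block with two bulk sides contributes at least $(\frac65-1)\eta_e^2/\sigma_e^2$. A block made of $n$ mixed edges has $\sigma_e^2=ns_f^2$ and contributes at least
\[
\frac{\eta_e^2}{12k\sigma_e^2}+\Bigl(1-\frac{A_e^I-1}{n+A_e^I}\Bigr)\sum_f\frac{(\eta_f-\eta_e/n)^2}{s_f^2}\ \ge\ \frac1{12k}\sum_f\frac{\eta_f^2}{s_f^2},
\]
because $A_e^I\le3$. The relative errors are far smaller than $1/k$, so $\Psi$ is concave.
\end{proof}

\begin{proposition}
For a table with more than $H$ rows or more than $H$ columns,
\begin{equation}\label{eq:final}
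\Omega(\br,\bc)=\bigl[1+\Ord(\ell^{-2})\bigr]\;\Theta\;\prod_ep_e^{-T_e^*}\int_{\mathcal E\cap\mathcal D}e^{\Psi(\xi)}\,d\xi .
\end{equation}
\end{proposition}

\begin{proof}
We count the tables whose thin part is admissible, whose vector $\xi$ lies in $\mathcal D$, and whose thick blocks with a bulk side are tame. These are typical, by Lemmas~\ref{lem:tame} and~\ref{lem:thin} and Proposition~\ref{prop:totals}.

Fix the thin part and $\xi$. The margins supplied by mixed edges are regular. Apply Proposition~\ref{prop:block} to each thick block with a bulk side, and sum over the arrays of the bulk types with Lemma~\ref{lem:llt}. Arrays with exceptional dispersion can be ignored, because the corrections add up to $\tO(1)\ll R$. Since $\prod_ep_e^{T_e}=\prod_ep_e^{T_e^*}$, the number of tables is
\[
\bigl[1+\Ord(\ell^{-2})\bigr]\,e^{\Psi(\xi)}\prod_{e\ \rm thin}p_e^{T_e}\prod_ep_e^{-T_e^*}.
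\]
It remains to show that, for every admissible filling, the sum of $e^\Psi$ over the possible $\xi$ is close to the integral.

The vertex sums required by the filling differ from those of $\xi^*$ by at most $\bar N_I^{1/100}$ at each vertex of type $I$, and these differences balance between rows and columns. Route each of them, with alternating signs, to a fixed vertex of a very heavy type. By Lemma~\ref{lem:thin}(c) we can use edges with $s_f\ge\bar N_I^{1/8}/M$. So the possible $\xi$ are the integer points of $\mathcal D\cap(\mathcal E+\delta)$ for some $\delta$ with $|\delta_f|\le s_f/\Lambda$.

The integer points of $\mathcal E+\delta$ correspond to integer values of the non-tree coordinates. Attach to each a unit cube in those coordinates and translate by $-\delta$. The cubes tile $\mathcal E$, and each lies within distance $\Lambda^{-1/3}$ of its integer point in our norm. By Lemma~\ref{lem:psi}, up to a factor $1+\Ord(M^C\Lambda^{-1/3})$, the sum lies between the integrals of $e^\Psi$ over $\mathcal E\cap(1\mp M\Lambda^{-1/3})\mathcal D$. Undoing the dilation and using the derivative bound again changes these integrals by a similar factor. Summing over the fillings now gives $\Theta$.
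\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Appendix~\ref{app:numerics}, $\Psi$ and the logarithm of the prefactor in \eqref{eq:final} can be evaluated in time polynomial in $\ell$. After rescaling each coordinate by $s_f$, the integrand is the exponential of an $M^C$-Lipschitz concave function. Its domain is an explicit polytope of dimension at most $k^2M^2$, lying between known balls of radii $M^{-C}$ and $M^C$. Such an integral can be estimated to within a factor $1\pm\epsilon/4$, with probability $3/4$, in time polynomial in these parameters and $1/\epsilon$~\cite{AK,LV}. All the thresholds are fixed powers of $\ell$, and the error $\Ord(\ell^{-2})$ is at most $\epsilon/4$.
\end{proof}

\section{A linear-time estimate for arbitrary margins}\label{sec:linear}
It is known that making margins more equal cannot decrease $\Omega$~\cite{DG}. We need a bound in the other direction.

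\begin{lemma}
Choose disjoint pairs of columns with $c_j\le c_{j'}\le(1+\delta)c_j$, where $0<\delta<1$. Form $\bc'$ by replacing each pair of sums by the floor and ceiling of their average. Then $\Omega(\br,\bc')^{1-\delta}\le\Omega(\br,\bc)\le\Omega(\br,\bc')$.
\end{lemma}

\begin{proof}
Merge each pair into one column. The number $P(x)$ of ways to split a merged column so that the first part sums to $x$ is a convolution of constant sequences. It is therefore symmetric and log-concave, with $P(0)=1$. Since $(1-\delta)c_j'\le c_j\le c_j'$, we get $P(c_j')^{1-\delta}\le P(c_j)\le P(c_j')$. Multiply over the pairs, sum over the merged tables, and use $\sum a^{1-\delta}\ge(\sum a)^{1-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\delta=\epsilon/(C\log N)$. Group the column sums by their binary length and their first $\lceil\log_2(1/\delta)\rceil+1$ bits, so that sums in one group differ by a factor at most $1+\delta$. Replace the sums in each group by integers that have the same total and differ by at most one. Do the same for the rows. This takes one pass over the margins and leaves $\Ord(\delta^{-1}\log N)$ types. Let $\Omega'$ be the new count.

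The same margins are reached by repeatedly pairing, within each group, the largest sum with the smallest, the second largest with the second smallest, and so on. One round reduces a range $\Delta$ to at most $\Delta/2+1$, and a range of $2$ to at most $1$, so $\Ord(\log N)$ rounds suffice. The lemma gives $(1-\epsilon/4)\log\Omega'\le\log\Omega\le\log\Omega'$. Since $\Omega\ge2$, it suffices to apply Theorem~\ref{thm:main}(a) to $\Omega'$ with error $\epsilon/4$.
\end{proof}

\section{Conclusions}
We have shown that $\Omega(\br,\bc)$ can be estimated to any relative accuracy $\epsilon$ in randomized time polynomial in $1/\epsilon$, $\log N$, and the number of distinct margins. The proof also identifies a rigorous role for variance-matching formulas like the effective-columns estimate: they count the typical blocks on which the margins of the table are constant, provided the blocks are long and hold enough units.

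Two limitations remain. We have not tried to control the degrees of the polynomials, and the algorithm is not a practical competitor to the closed formulas. In addition, when most margins are distinct, our linear-time guarantee concerns the fractional error in $\log\Omega$. We do not know whether $\Omega$ itself can be approximated to within a factor $1\pm\epsilon$ in time nearly linear in $m+n$ for all margins.

\section*{Appendices}
\appendix
\section{Proof of Lemma~\ref{lem:row}}\label{app:row}
(a) Let $G_J$ be independent gamma variables of shapes $n_J$. Then $r!\,h_r=\E(y\cdot G)^r$, a representation of the kind used in~\cite{Bar09}. So $U$ is multinomial with random means $a_J=ry_JG_J/(y\cdot G)$, where now $G$ has density proportional to $(y\cdot G)^r\prod G_J^{n_J-1}e^{-G_J}$. In the direction $(\eta_JG_J)$, minus the logarithm of this density has second derivative $\sum(n_J-1)\eta_J^2+(a\cdot\eta)^2/r$. In the same direction $\theta\cdot a$ has derivative $\sum\theta_Ja_J\eta_J-\bar\theta\,(a\cdot\eta)$, where $\bar\theta=\theta\cdot a/r$.

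Let $\theta$ be supported where $n_J\ge3$. The Brascamp--Lieb inequality~\cite{BL}, which says that $\var f\le\E[\nabla f^T(\nabla^2V)^{-1}\nabla f]$ under a density $e^{-V}$ with $V$ convex, gives
\[
\var(\theta\cdot a)\le\E\Bigl[\sum_J\frac{\theta_J^2a_J^2}{n_J-1}+r\bar\theta^2\Bigr].
\]
The multinomial variance is $\sum\theta_J^2a_J-r\bar\theta^2$, so $\var(\theta\cdot U)\le\sum\theta_J^2[\mu_J+\E a_J^2/(n_J-1)]$. Taking a single coordinate and using $\E a_J^2=\Sigma_{JJ}+\mu_J^2-\mu_J$ shows that $\E a_J^2/(n_J-1)\le\mu_J^2/(n_J-2)$. Together with (F4) for $n_J\le2$, this gives $\Sigma_{JJ}\le3W_J$. Hence $\var(\theta\cdot U)\le3k\sum\theta_J^2W_J$ always, and the factor $3k$ improves to $\frac54$ when $\theta$ is supported where $n_J\ge10$. Averaging the two resulting lower bounds on the supremum, with weights $\frac14$ and $\frac34$, gives \eqref{eq:precision}.

(b) Realize $U$ as independent negative binomial variables conditioned on their sum. Choose their means $\nu_J$ to add up to $r$. Their variances are $\omega_J=w_{n_J}(\nu_J)$, and we let $*$ be the index of the largest. By (F2) the conditioning event has probability at least $1/(C\sqrt{k\omega_*})$, so the law of the coordinates other than $*$ is at most $C\sqrt k$ times their unconditioned law. For $J\ne*$ this gives $\mu_J\le C\sqrt k\,\nu_J$ and $W_J\le Ck\omega_J$. Also $\mu_*\le k^C\nu_*$, because $\nu_*\ge1/(2k)$ and $|\mu_*-\nu_*|\le\sum_{J\ne*}\E|U_J-\nu_J|\le Ck^{3/2}\sqrt{\omega_*}$.

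Fix $J\ne*$ and condition on all coordinates except $J$ and $*$. Then $U_J$ has a log-concave law $P$ with a random variance $s^2$. Suppose first that $\omega_J\ge C'k$ for a large constant $C'$. With probability at least $\frac12$, the normalizing constant of $P$ is at least half the probability of the conditioning event. Then by (F2) all atoms of $P$ are at most $C\sqrt{k/\omega_J}$, so $s^2\ge\omega_J/(Ck)\ge k^{-C}W_J$.

Suppose instead that $\omega_J<C'k$. At a point with $U_J=x\ge1$ and $U_*=u\le2\mu_*$,
\[
\frac{P(x-1)}{P(x)}=\frac{x(\nu_J+n_J)}{\nu_J(x+n_J-1)}\cdot\frac{\nu_*(u+n_*)}{(\nu_*+n_*)(u+1)}\ge k^{-C}.
\]
By Efron's theorem, Markov's inequality, and (F4), such points have probability at least $\frac12\mu_J/(1+\mu_J)\ge k^{-C}W_J$. Since $\min(1,s^2)\ge\frac14\sum_x\min(P(x-1),P(x))$, we get $\E\min(1,s^2)\ge k^{-C}W_J$.

In both cases (F3) gives $|\E e^{\ii\tau\cdot U}|\le1-k^{-C}\min(1,W_J\|\tau_J-\tau_*\|^2)$, where $\|\cdot\|$ is the distance to $2\pi\mathbb Z$. Choose the best $J$, and note that $W_J\tau_J^2\le2W_J\|\tau_J-\tau_*\|^2+32W_0\|\tau_0-\tau_*\|^2$. The covariance bound follows by letting $\tau\to0$.

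(c), (d) The sequence $h_r$ is log-concave, being a convolution of log-concave sequences, and $r!\,h_r$ is log-convex, being a sequence of moments. This gives the claims about $x_r$. Efron's theorem gives the coupling and shows that $0\le\mu_J(r)-\mu_J(r-1)\le1$. Moreover
\begin{equation}\label{eq:mean}
\mu_J(r)=y_Jx_r\,[n_J+\mu_J(r-1)]=n_Jy_J\,h^+_{r-1}/h_r,
\end{equation}
where $h^+$ has $n_J$ increased by one. The first expression proves (d), and shows that $\log\mu_J$ rises by at most $\log(2r+2)$ on $[r/2,r]$. The second shows that its second differences there are $\Ord(1/r)$. Its first differences are therefore $\Ord(\sqrt{\ell/r})$. So $\Delta=U_J^{(r)}-U_J^{(r-d)}$ has mean $\tO(d\mu_J/\sqrt r)$, a bound that is trivial when $d>r/2$. Finally $\E\Delta^2\le d\,\E\Delta$ and $\mu_J\le W_J$.\qed

\section{Numerical calculations}\label{app:numerics}
We show that $\log h_r(y)$ can be found to $b$ bits in time polynomial in $\ell$, $b$, and the length of $y$, even though $r$ and the $n_J$ may be exponentially large. By bisection, rescale $y$ so that the numbers $z_J=y_J/(1-y_J)$ are positive and satisfy $\sum n_Jz_J=r$. Then
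\[
h_r(y)\prod_J(1-y_J)^{n_J}=\frac1{2\pi\ii}\int_0^{2\pi\ii}e^{\phi(\zeta)}\,d\zeta,\qquad
\phi(\zeta)=-r\zeta-\sum_Jn_J\log[1-z_J(e^\zeta-1)].
\]
The left side is at least $1/(CN)$ by (F2), so absolute accuracy suffices. We have
\[
\phi'(\zeta)=\sum_J\frac{n_Jz_J(1+z_J)}{(e^\zeta-1)^{-1}-z_J}.
\]
If $\arg\zeta=\alpha\in[\pi/4,\pi/2]$ and $\operatorname{Im}\zeta\le\pi$, then $e^\zeta-1$ has argument in $[\alpha,\pi]$, and hence so does $\phi'$. Thus $\operatorname{Re}\phi$ is non-increasing along the ray. By reflection, $|e^\phi|\le1$ on the triangle with vertices $0$, $\pi+\ii\pi$, and $2\pi\ii$. Move the path to the broken line through $\pi/2+\ii\pi$ and cut it dyadically toward its ends. Discarding the two ends leaves $\Ord(b+\ell)$ pieces. Around each piece the integrand is analytic and bounded by $1$ on a neighborhood of comparable size, so Gaussian quadrature with $\Ord(b+\ell)$ nodes per piece is enough.

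Means and covariances are ratios of such quantities, as in \eqref{eq:mean}. Every type has a block with $q_e\ge1/(2N)$, so \eqref{eq:rankone} gives $T_e^*\ge q_e\ge1/(64N^2)$ for all $e$. By Lemma~\ref{lem:row}(d), the relevant values of $\log y$ then lie in a box of side $\Ord(\ell)$. The ellipsoid method~\cite{GLS} evaluates and maximizes $\Phi$ to any polynomial number of bits. By \eqref{eq:concave} and Lemma~\ref{lem:row}(b), both optimization problems have curvature at least $e^{-C\ell}$ near their optima, so $T^*$ and the $y^I$ are obtained to the same kind of accuracy. The logarithms of the factors in \eqref{eq:final} depend on these data with Lipschitz constants at most $e^{C\ell}$, so polynomially many bits suffice. A block with $T_e^*$ within rounding error of $\Lambda$ may be classified either way without affecting the proofs.

\end{document}
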